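# Traps in LMS-like Adaptation of Transforms for Coding Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal and Vetterli adapt an orthogonal transform by descending on the product of the coefficient variances, with the correlation matrix replaced by a one-sample estimate. This paper asks whether the replacement creates false local minima, or *traps*, for a Gaussian source. The mean performance surface is a Gaussian product moment, whose global minima are known to be the Karhunen-Loève transforms.

In dimension $N=3$ we determine exactly which spectra give a trap. The condition number $\kappa$ must exceed $5/2$. For every $N\ge3$ and every $\kappa>5/2$, some source has a trap, and when $3$ divides $N$ the trap can have no coding gain at all.

In the other direction, we consider the cost raised to the power $p/2$, with $0<p\le2$. If $\kappa\le M$ and $p(\kappa-1)$ is below a constant depending only on $M$, then every suboptimal critical point on the orthogonal group is a strict saddle. The constant does not depend on $N$. Thus the original cost has no traps below an absolute condition number. Its $N$th root has no traps under any fixed bound on $\kappa$, once $N$ is large.

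## I. Introduction

The LMS algorithm of adaptive Wiener filtering relies on the mean-squared error being linear in the second moments of the signals. Replacing those moments by instantaneous products therefore adds noise but leaves the mean performance surface unchanged. The same holds for eigenvector trackers built on Rayleigh quotients [2]. The costs used in transform coding are not linear in the second moments, and for them the replacement changes the surface itself.

Goyal and Vetterli [1] carried the LMS idea to transform coding with two costs: the off-diagonal energy $J_1$, and the product of variances $J_2$, which determines the coding gain. They proved local convergence for a known correlation matrix and then substituted a one-sample estimate. For Gaussian sources the substitution is harmless for $J_1$. This paper studies what it does to $J_2$. We find that it can turn the *worst* transform into a local minimum, and we give conditions, uniform in the dimension, under which no false minimum exists.

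The mean of the one-sample $J_2$ is $E\prod_i y_i^2$, where the $y_i$ are the transform coefficients. Frenkel [3] proved that, for given variances, this moment is smallest for independent coefficients. Ouimet and Greaves [4] recently proved the same for all positive exponents, settling the Gaussian product inequality. These results identify the global minima of our surfaces but do not address other local minima.

The closest work on a similarity orbit that we know concerns the complex analogue of the moment, the permanent, and seeks its *maximum* for given eigenvalues. A commutation condition for critical points appears in [5], and the $3\times3$ case is treated in [6]. Spurious minima can also come from a parameterization [7]. Those found here belong to the cost, so every continuous parameterization of the rotations inherits them.

Two ideas are borrowed from statistical mechanics. One is the splitting of a covariance to obtain a log-concave measure, as used by Bauerschmidt and Bodineau [8]. The other is the cavity method of removing one coordinate. Estimate (13) below is a quantitative relative of the adaptive mean-field equations of Opper and Winther [9].

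## II. Problem Statement and Outline

Let $x$ be a zero-mean Gaussian vector in $\mathbb R^N$ with positive definite correlation matrix $X$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. For orthogonal $T$, put $y=Tx$ and $Y=TXT^T$. The costs of [1] are
$$J_1=\sum_{i\ne j}Y_{ij}^2,\qquad J_2=\prod_iY_{ii}.$$
At high rate, the distortion is proportional to $J_2^{1/N}$. We call $T$ a Karhunen-Loève transform (KLT) if $Y$ is diagonal, in any order.

Substituting $xx^T$ for $X$ turns $J_1$ into $\sum_{i\ne j}y_i^2y_j^2$. Its mean is $3J_1+(\operatorname{tr}X)^2-\operatorname{tr}X^2$, so this surface keeps its shape. The same substitution in $J_2^{p/2}$ gives the mean surface
$$H_p(Y)=E\prod_{i=1}^N|y_i|^p .$$
The algorithm of [1] has $p=2$, and the distortion corresponds to $p=2/N$.

We regard $H_p$ as a function on the *orbit* $\{TXT^T\}$. The map $T\mapsto Y$ is a submersion onto the orbit, so critical points and local minima may be studied in either variable. Theorem 1 of [4] gives $E\prod|y_i|^p\ge\prod E|y_i|^p$. Together with Hadamard's inequality, this shows that the global minima of $H_p$ are exactly the diagonal matrices of the orbit.

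*Definition 1:* A *trap* is a nondiagonal local minimum of $H_p$ on the orbit. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

For $N=2$ we have $H_2=\det X+3Y_{12}^2$, and there are no traps. Section III computes the derivatives of $H_p$ in general. Section IV classifies the traps of $H_2$ for $N=3$ and constructs traps in all higher dimensions. Section V proves the dimension-free theorem, using two estimates established in the appendices.

## III. Derivatives of the Mean Surface

Define the smooth, even function
$$W(u)=\log E\prod_i|y_i+u_i|^p,$$
and let $A=D^2W(0)$ and $Q=D^4W(0)$. For a symmetric matrix $Z$, write $Q[Z,Z]=\sum Q_{ijkl}Z_{ij}Z_{kl}$. For skew-symmetric $\Omega$, put
$$F(\theta)=\log H_p(e^{\theta\Omega}Ye^{-\theta\Omega}),\qquad Z=\Omega Y-Y\Omega .$$

*Lemma 1:* We have $(YA)_{kk}=p$ for all $k$, and $Y+YAY$ is positive definite. The point $Y$ is critical if and only if $AY=YA$. In that case, take a common orthonormal eigenbasis, with eigenvalues $\lambda_a$ for $Y$ and $\mu_a$ for $A$, and let $\Omega_{ab}$ be the entries of $\Omega$ in this basis. Then
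$$F''(0)=\tfrac14Q[Z,Z]+\sum_{a<b}\Omega_{ab}^2(\lambda_a-\lambda_b)\big[\mu_a\mu_b(\lambda_a-\lambda_b)-(\mu_a-\mu_b)\big].\tag{1}$$

*Proof:* By the heat equation for the Gaussian density, differentiating $e^W$ with respect to $Y$ in a symmetric direction $Z$ is the same as applying $\frac12\sum Z_{ij}\partial_{u_i}\partial_{u_j}$. The derivative of $\log H_p$ in that direction is thus $\frac12\operatorname{tr}AZ$. This gives the commutation condition. It also gives $(YA)_{kk}=p$, because scaling $y_k$ by $e^t$ multiplies $H_p$ by $e^{pt}$.

The identity $E[e^{v\cdot y}\prod|y_i|^p]=e^{v^TYv/2+W(Yv)}$ shows that $Y+YAY$ is the covariance of the Gaussian law reweighted by $\prod|y_i|^p$. It is therefore positive definite.

Differentiating twice gives
$$F''(0)=\tfrac14Q[Z,Z]+\tfrac12\operatorname{tr}(AZAZ)+\tfrac12\operatorname{tr}A(\Omega Z-Z\Omega).$$
Substituting $Z_{ab}=\Omega_{ab}(\lambda_b-\lambda_a)$ yields (1). ■

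## IV. Existence of Traps

### A. Three-Dimensional Sources

*Theorem 1:* Let $N=3$ and let $X$ have eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3>0$. Then $H_2$ has a trap if and only if
$$\lambda_1>\tfrac52\lambda_3\quad\text{and}\quad\Delta:=(5\lambda_2-\lambda_1-\lambda_3)^2-12(\lambda_1-\lambda_3)(\lambda_1+2\lambda_3)>0.\tag{2}$$
The trap is unique up to permutations and sign changes of the coefficients.

*Proof:* Write $a_k=Y_{kk}$ and $b_k=Y_{ij}$ for $\{i,j,k\}=\{1,2,3\}$. Wick's formula gives
$$H_2=a_1a_2a_3+2\sum_ka_kb_k^2+8b_1b_2b_3.\tag{3}$$

We begin with two observations. First, a direct sum of a $2\times2$ block and a scalar is never a trap, by the case $N=2$. Second, (2) forces $\lambda_2>\frac35\lambda_1$. Otherwise the square in $\Delta$ is at most $4\lambda_1^2$, while the subtracted term is at least $12\lambda_1^2$.

*Repeated eigenvalues.* The case of scalar $X$ is trivial. Otherwise, after scaling, $Y=I-tuu^T$ with $|u|=1$ and $0\ne t<1$. Then (3) becomes
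$$H_2=1-t+3t^2\sum_{i<j}u_i^2u_j^2-15t^3u_1^2u_2^2u_3^2=\text{const}+\tfrac3{25}\rho_1\rho_2\rho_3,\tag{4}$$
where $\rho_i=1-5tu_i^2$. At a trap no $u_i$ vanishes, so $\rho$ gives local coordinates in the plane $\sum\rho_i=3-5t$.

At a critical point of $\rho_1\rho_2\rho_3$ in this plane, either two coordinates vanish or all three are equal and nonzero. In the first case the product takes both signs nearby. In the second, a displacement $d$ changes it by $-\frac16(3-5t)|d|^2+O(|d|^3)$.

Hence there is a trap exactly when $t>3/5$. It has $u_i^2=1/3$ and a positive definite Hessian. This agrees with (2), since $\Delta=(2\lambda_1-5\lambda_3)^2$ when $\lambda_1=\lambda_2$, and (2) fails when $\lambda_2=\lambda_3$. From now on the eigenvalues are distinct.

*Every nondiagonal critical point has a symmetry.* By (3), the commutation condition consists of
$$(a_1-a_2)(a_3b_3+2b_1b_2)=2b_3(b_1^2-b_2^2)\tag{5}$$
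and its cyclic shifts. We claim that, after relabeling, $a_1=a_2$ and $b_1^2=b_2^2$.

If only $b_3$ is nonzero, this is immediate. If only $b_3$ is zero, (5) gives $a_1=a_2$, and the other two equations give $2b_1^2=2b_2^2=a_1(a_1-a_3)$.

If no $b_k$ is zero, put $r_k=2b_1b_2b_3/b_k^2$. Then (5) reads
$$(a_1-a_2)(a_3+r_3)=-\tfrac12r_3(r_1-r_2).$$
Summing cyclically shows that the points $(a_k,r_k)$ are collinear. If the $a_k$ were distinct, we could write $r_k=\ell a_k+\ell'$. The equations would then give $(1+\ell+\ell^2/2)a_k+(1+\ell/2)\ell'=0$ for all three $k$, which is impossible because $1+\ell+\ell^2/2>0$. So we may take $a_1=a_2$, and (5) gives $b_1^2=b_2^2$.

After a sign change, $b_1=b_2$. In the basis $v=(e_1-e_2)/\sqrt2$, $(e_1+e_2)/\sqrt2$, $e_3$, write a general symmetric matrix as
$$\begin{bmatrix}\nu&\zeta^T\\ \zeta&S\end{bmatrix},\qquad S=\begin{bmatrix}s&m\\m&a\end{bmatrix}.$$
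Then (3) becomes
$$H_2=\tfrac a4(3s^2-2s\nu+3\nu^2)+(3s-\nu)m^2+\zeta^T\begin{bmatrix}-a&-2m\\-2m&3\nu-s\end{bmatrix}\zeta.\tag{6}$$
Our critical point has $\zeta=0$, and a trap must have $m\ne0$.

*Rotations fixing $v$.* These preserve $\sigma=\operatorname{tr}S$ and $\det S$. Since $m\ne0$, the entry $s$ is a local coordinate, ranging strictly between the eigenvalues of $S$. Along this curve $H_2$ is a cubic $h(s)$, with
$$\tfrac43h'(s)=-15s^2+(10\sigma+4\nu)s-2\sigma\nu-\nu^2-4\det S.\tag{7}$$
A local minimum requires that (7) have two distinct roots and that $s$ be the smaller one. With $\Gamma=5s^2-2s\nu+\nu^2>0$, the equation $h'(s)=0$ reads
$$4m^2=\Gamma-2a(3s-\nu).\tag{8}$$

*The remaining rotations.* Take $\Omega=v\omega^T-\omega v^T$ with $\omega\perp v$. The symmetry $v\mapsto-v$ shows that the first derivative in $\omega$ vanishes, as do the mixed second derivatives with $s$.

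Put $L=\nu I-S$, which is invertible. To second order in $\theta$, the rotation gives $\zeta=-\theta L\omega$, changes $\nu$ by $-\theta^2\omega^TL\omega$, and changes $S$ by the symmetric part of $\theta^2\omega(L\omega)^T$. From (6) and (8),
$$\nabla_SH_2-\frac{\partial H_2}{\partial\nu}I=2s(\nu+s-2a)I-(3s-\nu)L,$$
$$4\det L=(3\nu-5s)(\nu+s-2a).$$
The second-order change in $H_2$ is therefore $\zeta^T\Phi\zeta$, where
$$\Phi=\frac3{3\nu-5s}\begin{bmatrix}\Gamma-a(\nu+s)&2m(3s-\nu)\\2m(3s-\nu)&4(\nu-s)^2\end{bmatrix},\qquad\det\Phi=\frac{36\,\Gamma\det L}{(3\nu-5s)^2}.$$
Thus $\Phi$ is nonsingular, and it is positive definite exactly when $\det L>0$ and $s<\frac35\nu$. These conditions make $L$ positive definite, so $\nu=\lambda_1$.

*The condition on the spectrum.* Scale so that $\nu=\lambda_1=1$. Then $\sigma=\lambda_2+\lambda_3$, and the roots of (7) are $s_\pm=(5\sigma+2\pm\sqrt\Delta)/15$. We have shown that a trap exists exactly when $\Delta>0$, $s_-<\frac35$ and $\lambda_3<s_-<\lambda_2$, and that it is then unique up to the stated symmetries.

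At $s=\frac35$, (7) equals $-4\det L<0$. So $s_-<\frac35$ holds exactly when the midpoint of the roots is below $\frac35$, that is, when $\sigma<\frac75$.

Given $\Delta>0$, this is equivalent to $\lambda_3<\frac25$. One direction is clear. For the other, $\Delta$ is convex in $(\lambda_2,\lambda_3)$ and nonpositive at $(\frac25,\frac25)$, $(\frac7{10},\frac7{10})$ and $(1,\frac25)$. These are the vertices of the triangle $\frac25\le\lambda_3\le\lambda_2$, $\sigma\le\frac75$.

Finally, (2) implies the last requirement. We have $s_-<\frac35<\lambda_2$. Also $\lambda_3$ is below the midpoint of the roots, and at $s=\lambda_3$ the value of (7) is
$$-(1-2\lambda_3+5\lambda_3^2)+2\lambda_2(3\lambda_3-1)\le-\tfrac45+\tfrac25<0.$$
Hence $\lambda_3<s_-$. ■

The spectrum $(1,\frac12,\frac14)$ used in the stochastic simulations of [1] has $\Delta<0$, so that source has no trap.

### B. Higher Dimensions and Other Exponents

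*Theorem 2:* (a) Let $0<\varepsilon<\frac25$. Let $X_0$ have the eigenvalues $1$ and $\varepsilon$, with multiplicities $n_1\ge2$ and $n_2=N-n_1\ge1$. For $1\le j\le\min(n_1/2,n_2)$, let $Y_j$ be a block diagonal matrix in its orbit made of scalars and $j$ copies of
$$B=I_3-\tfrac{1-\varepsilon}3\mathbf 1\mathbf 1^T.$$
Then $Y_j$ is a trap of $H_2$ with positive definite Hessian on the orbit. Every $X$ sufficiently near $X_0$ has a trap near $Y_j$.

(b) For every $p>\frac23$ and $N\ge3$, some positive definite $X$ gives a trap of $H_p$.

*Proof:* (a) The function $W$ is a sum over blocks, so $A$ and $Q$ have no entries that mix blocks. Each block is critical on its own orbit, and hence $Y_j$ is critical.

Choose the eigenbasis block by block, and put $\psi_a=\lambda_a+1/\mu_a$. By (1), $F''(0)$ is the sum of the Hessians within the blocks and the terms
$$\Omega_{ab}^2\,\mu_a\mu_b(\lambda_a-\lambda_b)(\psi_a-\psi_b)\tag{9}$$
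for $a<b$ in different blocks. The Hessian at $B$ is positive definite by the proof of Theorem 1. It remains to check that all $\mu_a$ are positive and that $\psi$ is larger at $\lambda=1$ than at $\lambda=\varepsilon$.

A scalar block has $\mu=2/\lambda$ and $\psi=3\lambda/2$. For $B$, permutation symmetry gives one eigenvalue $\mu_\varepsilon$ on $\mathbf 1$ and one eigenvalue $\mu_1$ on $\mathbf 1^\perp$. With $t=1-\varepsilon$, (4) gives $H_2(B)=f(t):=1-t+t^2-\frac59t^3$. By Lemma 1 and its proof,
$$\mu_\varepsilon=-2f'(t)/f(t),\qquad2\mu_1+\varepsilon\mu_\varepsilon=6.$$
On $[\frac35,1]$ we have $\frac25\le-f'\le\frac23$ and $\frac49\le f\le\frac{16}{25}$. So $\frac54\le\mu_\varepsilon\le3$ and $0<\mu_1\le3$.

In all blocks, then, $\psi\ge\frac43$ when $\lambda=1$ and $\psi\le\frac65$ when $\lambda=\varepsilon$. Thus $F''(0)>0$ unless $Z=0$.

For persistence, fix a small $r>0$. The values of $H_2(TX_0T^T)$ on the compact set $\|TX_0T^T-Y_j\|=r$ exceed $H_2(Y_j)$ by a positive gap. A gap survives when $X_0$ is replaced in the cost by a nearby $X$. The new cost therefore has a local minimum in the open set
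$$\{T:\|TX_0T^T-Y_j\|<r\},\tag{10}$$
which contains no KLT of $X$.

(b) Start with the singular source $\operatorname{diag}(1,1,0)$. Let $v_1,v_2,v_3\in\mathbb R^2$ have length $\sqrt{2/3}$ and mutual angles $2\pi/3$. For small $\tau\in\mathbb R^3$ with $\sum\tau_i=0$, put $C=\sum(1+\tau_i)v_iv_i^T$. Its eigenvalues are $1\pm|\tau|/\sqrt6$.

The Gram matrix $Y_\tau$ of the vectors $\sqrt{1+\tau_i}\,C^{-1/2}v_i$ is the orthogonal projection whose kernel is spanned by $((1+\tau_i)^{-1/2})_i$. So $\tau$ gives local coordinates on the orbit, and
$$\log\frac{H_p(Y_\tau)}{H_p(Y_0)}=\frac p2\sum_i\log(1+\tau_i)+\frac12\log\det C+\log E_*e^{-g^T(C-I)g/2}.$$
Under $E_*$, the vector $g\in\mathbb R^2$ has density proportional to $e^{-|g|^2/2}\prod|v_i\cdot g|^p$. Thus $|g|^2$ is chi-squared with $3p+2$ degrees of freedom. The angle of $g$ is independent of $|g|$, and its law is invariant under rotation by $\pi/3$.

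It follows that $g^T(C-I)g$ has mean zero and variance $(3p+2)(3p+4)|\tau|^2/12$. Up to $O(|\tau|^3)$, the expression above equals
$$\Big[-\frac p4-\frac1{12}+\frac{(3p+2)(3p+4)}{96}\Big]|\tau|^2=\frac{p(3p-2)}{32}|\tau|^2.\tag{11}$$
For $p>\frac23$ this is a strict local minimum. Since $H_p$ is continuous on positive semidefinite matrices, the persistence argument gives a positive definite $3\times3$ trap $Y'$.

For $N>3$, take $Y'\oplus\varepsilon I$. In (1), a rotation between the two blocks has $Q[Z,Z]=0$ and coefficients $(p/\varepsilon)\lambda_a(1+\lambda_a\mu_a)+O(1)$. By Lemma 1 these are positive for small $\varepsilon$.

Write nearby rotations as $e^{\Omega'}e^{\Omega''}$, with $\Omega'$ between the blocks and $\Omega''$ within them. The cost is even in $\Omega'$ and, near the origin, convex in $\Omega'$. It is therefore at least its value at $\Omega'=0$, which is locally minimized at $\Omega''=0$. ■

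When $n_1=2n_2$ and $j=n_2$, all variances at $Y_j$ are equal. This trap is a global *maximum* of $J_2$, so it has no coding gain. Its high-rate distortion exceeds that of the KLT by the factor $(2+\varepsilon)/(3\varepsilon^{1/3})$, which is unbounded as $\varepsilon\to0$.

### C. The Stochastic Update

Let $T_\Theta$ be the product of $K=N(N-1)/2$ Givens rotations used in [1]. As $\Theta$ ranges over $\mathbb R^K$, the matrices $T_\Theta XT_\Theta^T$ cover the orbit. For independent source vectors $x_n$ and deterministic step sizes $\alpha_n>0$, the one-sample descent is
$$\Theta_{n+1}=\Theta_n-\alpha_ng_n,\qquad g_n=\nabla_\Theta\prod_i(T_\Theta x_n)_i^2\,\Big|_{\Theta=\Theta_n}.$$

*Proposition 1:* Put $h(\Theta)=H_2(T_\Theta XT_\Theta^T)$. Let $U$ be open, and let $\Theta_1\in U$ satisfy $\gamma:=\inf_{\partial U}h-h(\Theta_1)>0$. Then all iterates lie in $U$ with probability at least $1-C\sum\alpha_n^2$, where $C$ depends only on $X$ and $\gamma$.

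*Proof:* The function $h$ has bounded derivatives. Given the past, $g_n$ has mean $\nabla h(\Theta_n)$ and bounded second moment. Taylor's theorem gives
$$h(\Theta_n)\le h(\Theta_1)+\mathcal M_n+C'\sum_j\alpha_j^2|g_j|^2,$$
where $\mathcal M_n$ is a martingale with $E\mathcal M_n^2\le C'\sum\alpha_j^2$.

By the maximal inequality and Markov's inequality, outside an event of probability $C\sum\alpha_j^2$, each of
$$\sup_n\mathcal M_n,\qquad C'\sum_j\alpha_j^2|g_j|^2,\qquad\|\nabla h\|_\infty\sup_j\alpha_j|g_j|$$
is at most $\gamma/4$. Then $h\le h(\Theta_1)+3\gamma/4$ on all segments joining consecutive iterates, so these segments never meet $\partial U$. ■

The proposition applies to the preimage of (10), starting near the trap. It allows $\alpha_n=\alpha/n$ with small $\alpha$, for which $\sum\alpha_n=\infty$.

The confining region can be large. For $X=\operatorname{diag}(1,1,1-t)$ with $t>\frac35$, (4) shows that the hypothesis holds at every point of the region where all $u_i^2>1/(5t)$. For a Haar-distributed transform, $(u_1^2,u_2^2)$ has density $1/(2\pi|u_1u_2u_3|)\ge3\sqrt3/(2\pi)$. So this region has probability at least $\frac{3\sqrt3}{4\pi}(1-\frac3{5t})^2$, which tends to about $0.066$ as $t\to1$.

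## V. Absence of Traps, Uniformly in the Dimension

Scaling $X$ only multiplies $H_p$ by a constant, so we take its spectrum to lie in $[1,\kappa]$.

*Theorem 3:* For every $M>1$ there are $\delta,c>0$ with the following property. Let $N\ge2$, $0<p\le2$, $\kappa\le M$ and $p(\kappa-1)\le\delta$. Let $Y$ be a critical point of $H_p$. For any $k$, put
$$w=Ye_k-Y_{kk}e_k,\qquad\Omega=e_kw^T-we_k^T.$$
Then $F''(0)\le-cp|w|^4$. In particular, every nondiagonal critical point is a strict saddle.

The difficulty is that $|w|$ can be much smaller than $\kappa-1$ for every $k$. This happens, for example, when $Y-I$ is a small multiple of the projection onto $\mathbf 1$. Every error term must therefore carry the full factor $|w|^4$.

### A. Two Estimates

Put $\eta=p(\kappa-1)$. Here and in the appendices we assume $0<p\le2$, $\kappa\le M$ and $\eta\le\delta$, where $\delta\le1$ is sufficiently small in terms of $M$. Constants $C$ depend only on $M$. Norms of derivatives are multilinear operator norms. Both lemmas hold for any $Y$ with spectrum in $[1,\kappa]$, critical or not.

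*Lemma 2:* For all $u$, we have $\|D^2W(u)\|\le Cp$ and $\|D^4W(u)\|\le Cp$. Moreover,
$$Q=-\sum_iq_ie_i^{\otimes4}+R,\qquad q_i\ge p/M^2,\qquad\|R\|\le Cp\eta.$$

*Lemma 3:* Let $e=e_k$ and $\rho=|w|$. For unit vectors $a,b\perp e$,
$$|Q[e,e,e,a]|+|Q[e,a,b,b]|\le Cp^2\rho,\qquad|Q[e,e,a,a]|\le Cp^2\rho^2.\tag{12}$$
There is also a number $\beta$ such that
$$r:=Ae-\beta(I+AY)e\quad\text{satisfies}\quad|r|\le Cp^2\rho^3.\tag{13}$$

### B. A Direction of Negative Curvature

*Proof of Theorem 3:* We bound the two parts of (1) separately.

Let $g$ be the projection of $(Y-Y_{kk}I)w$ onto $e^\perp$. Then $\rho\le\kappa-1$, $|g|\le(\kappa-1)\rho$, and
$$Z=2\rho^2ee^T+eg^T+ge^T-2ww^T.$$
Consequently
$$\begin{aligned}\tfrac14Q[Z,Z]={}&\rho^4Q[e,e,e,e]+Q[w,w,w,w]+Q[e,e,g,g]\\&+2\rho^2Q[e,e,e,g]-2\rho^2Q[e,e,w,w]-2Q[e,g,w,w].\end{aligned}$$
By Lemma 2, the first two terms sum to at most $(-M^{-2}+C\eta)p\rho^4$. By (12), each of the other four has absolute value at most $Cp^2(\kappa-1)\rho^4=Cp\eta\rho^4$.

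Next, let $u_a$ be the coordinates of $e$ in the common eigenbasis. Then
$$\Omega_{ab}=u_au_b(\lambda_b-\lambda_a),\qquad\sum_{a,b}\Omega_{ab}^2=2\rho^2.$$
Put $s_a=1+\lambda_a\mu_a$ and $\gamma_a=\mu_a-\beta s_a$. We have $|s_a|\le C$, and the coordinates of $r$ are $u_a\gamma_a$. The bracket in (1) equals
$$\mu_bs_a-\mu_as_b=\gamma_bs_a-\gamma_as_b.$$
The sum in (1) is therefore $\sum_{a,b}u_a^2u_b^2(\lambda_a-\lambda_b)^3s_a\gamma_b$. By the Cauchy–Schwarz inequality and (13), its absolute value is at most
$$C(\kappa-1)^2\rho|r|\le Cp\eta\rho^4.$$

Altogether $F''(0)\le(-M^{-2}+C\eta)p\rho^4$. Reducing $\delta$ proves the theorem with $c=1/(2M^2)$. ■

### C. Consequences and Comments

*Corollary 1:* (a) There is an absolute constant $\kappa_0>1$ such that $H_2$ has no traps, in any dimension, when $\kappa\le\kappa_0$. No such constant exceeds $5/2$.

(b) For every $M$ there is an $N_0$ such that $H_{2/N}$ has no traps when $N\ge N_0$ and $\kappa\le M$.

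(c) Under the conditions of (a) or (b), the gradient descent flow on the orthogonal group converges to a KLT from almost every initial transform.

*Proof:* Parts (a) and (b) follow from Theorems 2 and 3, with $\kappa_0$ and $N_0$ chosen so that Theorem 3 applies.

For (c), the cost is real analytic on a compact manifold, so each trajectory converges to a critical point [10]. The time-one map of the flow is a diffeomorphism. At a strict saddle, its derivative has an eigenvalue larger than one. The set of points whose iterates under a diffeomorphism converge to such fixed points has measure zero [11]. ■

Part (b) covers all sufficiently long blocks of any stationary Gaussian process whose power spectrum is bounded above and away from zero. The ratio of those two bounds is a bound on $\kappa$ for every $N$.

Taking the $N$th root does not change the local minima of $J_2$ when $X$ is known. It does matter for one-sample adaptation. For the sources of Theorem 2(a), with $\varepsilon$ fixed and $N$ large, the one-sample $J_2$ has traps and its $N$th root has none.

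These positive results concern the mean surface on the orthogonal group. They do not cover the singular points of the Givens parameterization or the convergence of the noisy iteration. Also, the one-sample gradient for $p\le\frac12$ generally has infinite variance. The root is thus better matched to the linear random search of [1], which uses only function values.

## VI. Conclusions

For a Gaussian source, a one-sample correlation estimate preserves the global minima of the coding gain criterion but can add false local minima. In three dimensions this happens exactly for the spectra (2). In every dimension $N\ge3$ it happens for some sources at each condition number above $5/2$. It does not happen when $\kappa$ is bounded and $p(\kappa-1)$ is small enough, however large the dimension.

We have not computed $\delta$, and we do not know whether $5/2$ is the threshold for $N>3$. We also do not know whether $H_{2/N}$ is free of traps for all condition numbers. For $N=3$, the coefficient in (11) changes sign exactly at that exponent.

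## Appendices

### A. Proof of Lemma 2

*One coordinate.* Let $\xi$ be standard normal, $m(s)=E|s+\xi|^p$, and $V=\log m$. We first show that
$$\sup_s|V^{(j)}(s)|\le Cp,\qquad1\le j\le5.\tag{14}$$
We use the elementary bound
$$|z^p-1|\le p\,|\log z|\,(1+z^2),\qquad z>0.\tag{15}$$

Put $\chi=|s+\xi|/(1+|s|)$. Then $\chi\le1+|\xi|$, and the density of $\chi$ on $[0,\frac12]$ is bounded uniformly in $s$. Hence $\|\chi^p-1\|_{L^2}\le Cp$, and $E\chi^p\ge e^{pE\log\chi}\ge1/C$. The Hermite polynomials $\mathrm{He}_j(\xi)$ have mean zero for $j\ge1$, so
$$\frac{m^{(j)}(s)}{m(s)}=\frac{E[\mathrm{He}_j(\xi)(\chi^p-1)]}{E\chi^p}=O(p).$$
This proves (14).

At $s=0$ we have $m''/m=p$ and $m^{(4)}/m=p(p-2)$, so $V^{(4)}(0)=-2p(p+1)$. By dominated convergence, $V^{(4)}/p$ tends pointwise to $\ell^{(4)}$ as $p\to0$, where $\ell(s)=E\log|s+\xi|$. In particular, $\ell^{(4)}(0)=-2$.

*Uniform bounds.* Split $y$ into a standard normal vector and an independent vector $\varphi=(Y-I)^{1/2}g$, with $g$ standard normal. Then
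$$W(u)=\log E\exp\sum_iV(\varphi_i+u_i).$$
Let $E_u$ denote expectation after reweighting by this exponential. By (14), the negative log-density of $g$ under $E_u$ has Hessian at least $(1-C\eta)I\ge\frac12I$.

The Brascamp–Lieb inequality [12] then gives $\operatorname{Var}_uG\le2E_u|\nabla G|^2$. If $G$ is $L$-Lipschitz, we apply this to $G$ and to $(G-E_uG)^2$. The second and fourth central moments of $G$ are then at most $2L^2$ and $20L^4$.

For a unit vector $a$, put $S_j=\sum_ia_i^jV^{(j)}(\varphi_i+u_i)$. By (14), $S_1$, $S_2$ and $S_3$ are Lipschitz in $g$, with $L^2\le Cp^2(\kappa-1)=Cp\eta$. With joint cumulants taken under $E_u$,
$$D^2W(u)[a,a]=E_uS_2+\operatorname{Var}S_1,$$
$$\begin{aligned}D^4W(u)[a,a,a,a]={}&E_uS_4+4\operatorname{Cov}(S_3,S_1)+3\operatorname{Var}S_2\\&+6\operatorname{cum}(S_2,S_1,S_1)+\operatorname{cum}(S_1,S_1,S_1,S_1).\end{aligned}$$
In each formula the first term is $O(p)$ and the others are $O(p\eta)$. Polarization gives the norm bounds and the decomposition of $Q$, with $q_i=-E_0V^{(4)}(\varphi_i)$.

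*The sign of $q_i$.* Suppose that no $\delta$ ensures $q_i\ge p/M^2$. Take a sequence of counterexamples, of any dimensions, with $\eta\to0$. Along a subsequence, $p\to p_0$ and $Y_{ii}-1\to\sigma^2\le M-1$, where $p_0\sigma=0$.

Shifting the Gaussian gives
$$\log E_0e^{t\varphi_i}=\tfrac12t^2(Y_{ii}-1)+W(t(Y-I)e_i)-W(0)=\tfrac12t^2(Y_{ii}-1)+O(\eta t^2).$$
So $\varphi_i$ converges in law to $\mathcal N(0,\sigma^2)$. By (14), the functions $V^{(4)}/p$ are uniformly bounded and uniformly Lipschitz. They also converge pointwise, so we may pass to the limit in $q_i/p$.

If $p_0>0$, then $\sigma=0$ and the limit is $2(p_0+1)$. If $p_0=0$, the limit is
$$-\frac{d^4}{ds^4}E\log\big|s+\sqrt{1+\sigma^2}\,\xi\big|\,\Big|_{s=0}=\frac2{(1+\sigma^2)^2}.$$
Both limits are at least $2/M^2$, a contradiction. ■

### B. Proof of Lemma 3

*Removing one coordinate.* Put $z=y_k$ and $v=w/Y_{kk}$, so that $|v|\le\rho$. The other coordinates of $y$ equal $zv+\tilde y$, with $\tilde y$ independent of $z$. The inverse covariance of $\tilde y$ is a principal submatrix of $Y^{-1}$, so its covariance has spectrum in $[1,\kappa]$.

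Let $\tilde W$ be the function $W$ associated with $\tilde y$. It is even and satisfies Lemma 2, and hence $\|D^3\tilde W(u)\|\le Cp|u|$. For $u\perp e$,
$$e^{W(te+u)}=E\big[|z+t|^pe^{\tilde W(zv+u)}\big].\tag{16}$$
Define
$$f(z)=e^{-z^2/(2Y_{kk})+\tilde W(zv)-\tilde W(0)},\qquad\langle G\rangle_t=\frac{\int|z+t|^pG(z)f(z)\,dz}{\int|z+t|^pf(z)\,dz}.$$
The second derivative of $\tilde W(zv)$ in $z$ is $O(p\rho^2)=O(\eta)$. Thus $e^{-z^2}\le f(z)\le e^{-z^2/(4M)}$, and $|f^{(j)}|\le C(1+|z|)^3f$ for $j\le3$.

Write $G=O_j(\Lambda)$ if $G$ and its first $j$ derivatives are bounded by $C\Lambda(1+|z|)^C$. For $j\le3$ this implies
$$|\langle G\rangle_0|\le C\Lambda,\qquad\big|\partial_t^i\langle G\rangle_t\big|_{t=0}\le Cp\Lambda\quad(1\le i\le j).\tag{17}$$
To see the factor $p$, write the numerator as
$$\int Gf\,dz+\int(|z|^p-1)(Gf)(z-t)\,dz,$$
differentiate, and use (15). The denominator is the case $G=1$, and at $t=0$ it is at least $1/C$.

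For unit vectors $a,b\perp e$, Taylor's theorem gives
$$\begin{aligned}G_a&:=D\tilde W(zv)[a]=O_3(p\rho),\\G_{ab}&:=\big(D^2\tilde W(zv)-D^2\tilde W(0)\big)[a,b]=O_2(p\rho^2),\\G_{abb}&:=D^3\tilde W(zv)[a,b,b]=O_1(p\rho),\end{aligned}$$
and also
$$G_a-z\,D^2\tilde W(0)[v,a]=O_1(p\rho^3).\tag{18}$$

*Proof of (12).* Differentiate (16) in $u$. With cumulants taken under $\langle\cdot\rangle_t$,
$$\begin{aligned}DW(te)[a]&=\langle G_a\rangle_t,\\D^2W(te)[a,a]&=D^2\tilde W(0)[a,a]+\langle G_{aa}\rangle_t+\operatorname{Var}G_a,\\D^3W(te)[a,b,b]&=\langle G_{abb}\rangle_t+\operatorname{Cov}(G_a,G_{bb})+2\operatorname{Cov}(G_b,G_{ab})+\operatorname{cum}(G_a,G_b,G_b).\end{aligned}$$
Expand the cumulants as products of averages. Differentiate the three lines at $t=0$, three times, twice and once, respectively. In each resulting term at least one average is differentiated, and by (17) it supplies an extra factor $p$. This gives (12).

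*Proof of (13).* Since $Ye=Y_{kk}(e+v)$, shifting $z$ in (16) gives
$$e^{W(tYe+u)}=e^{-t^2Y_{kk}/2}E\big[e^{tz}|z|^pe^{\tilde W(zv+u)}\big].$$
Taking second derivatives of the logarithm at the origin yields
$$a^TAYe=\langle zG_a\rangle_0,\qquad(Y+YAY)_{kk}=\langle z^2\rangle_0.$$
Set $\beta=p/\langle z^2\rangle_0$, which is $O(p)$. Then
$$a\cdot r=\partial_t\langle G_a\rangle_t\big|_{t=0}-\beta\langle zG_a\rangle_0.$$

Integration by parts gives $\partial_t\langle z\rangle_t|_{t=0}=p$, so the right side vanishes when $G_a$ is replaced by $z$. We may therefore replace $G_a$ by the remainder in (18). Now (17) gives $|a\cdot r|\le Cp^2\rho^3$ for every unit $a\perp e$.

Finally, Lemma 1 gives $(Ye)\cdot r=p-\beta\langle z^2\rangle_0=0$. Hence $e\cdot r=-v\cdot r$, which obeys the same bound. ■

## References

[1] V. K Goyal and M. Vetterli, "Adaptive transform coding using LMS-like principal component tracking," manuscript.

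[2] J.-P. Delmas, "Performances analysis of a Givens parametrized adaptive eigenspace algorithm," *Signal Processing*, vol. 68, 1998.

[3] P. E. Frenkel, "Pfaffians, hafnians and products of real linear functionals," *Math. Res. Lett.*, vol. 15, pp. 351–358, 2008.

[4] F. Ouimet and D. Greaves, "A proof of the strong Gaussian product inequality conjecture," arXiv:2609.20234, 2026.

[5] R. Grone, C. R. Johnson, E. Sá, and H. Wolkowicz, "A note on maximizing the permanent of a positive definite Hermitian matrix, given the eigenvalues," *Linear Multilinear Algebra*, vol. 19, 1986.

[6] J. H. Drew and C. R. Johnson, "The maximum permanent of a 3-by-3 positive semidefinite matrix, given the eigenvalues," *Linear Multilinear Algebra*, vol. 25, 1989.

[7] E. Levin, J. Kileel, and N. Boumal, "The effect of smooth parametrizations on nonconvex optimization landscapes," arXiv:2207.03512.

[8] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, pp. 2582–2588, 2019.

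[9] M. Opper and O. Winther, "Adaptive and self-averaging Thouless-Anderson-Palmer mean-field theory for probabilistic modeling," *Phys. Rev. E*, vol. 64, 056131, 2001.

[10] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Univ. Bologna, pp. 115–117, 1984.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, pp. 311–337, 2019.

[12] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.
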